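# Density Estimation Most of the Time: Exact Bayes Risks for Multivariate Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Sangrey (2018) propose that a Dirichlet process mixture of Gaussians estimates a $D$-dimensional density at rate $\sqrt{\log(T)/T}$ with high prior probability, with $D$ affecting only the constant. We prove that this is the exact rate, and find the constant, when the probability refers to the true density.

Let the data be i.i.d. from a density drawn from the prior. The prior has concentration $\alpha$, $p$ parameters per component, and a regular base measure such as the normal-inverse-Wishart. For each fixed $D\ge2$, the Kullback-Leibler loss of the predictive density is asymptotic to $\alpha(p+1)\log(T)/(4T)$, in mean and in probability. No estimator has a smaller constant. The posterior concentrates on a Hellinger sphere around the truth with squared radius $\alpha(p+1)\log(T)/(8T)$. An upper bound of the same order holds for every $T$ and $D$. The proof rests on an exact identity between the risk and the information that the data carry about one component.

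We also obtain the leading penalty in the log marginal likelihood. For a Gaussian hidden Markov model drawn from the hierarchical Dirichlet prior, we find the leading term of the cumulative risk of the transition density, which does not involve $D$.

**Keywords:** Curse of Dimensionality, Bayesian Nonparametrics, Gaussian Mixtures, Bayes Risk, Posterior Contraction, Transition Density

**JEL Codes:** C11, C14, C32

## 1 Introduction

Dirichlet process mixtures of Gaussians are a standard tool for estimating multivariate densities. Their worst-case theory is discouraging. Over smoothness classes, the power of $T$ in the best rate deteriorates with the number of series $D$ (Stone 1980). Even for Gaussian location mixtures with sub-Gaussian mixing distributions, the minimax squared Hellinger risk has order $(\log T)^D/T$ (Kim and Guntuboyina 2022; Wang and Li 2026).

Chang and Sangrey (2018) suggest asking instead what happens with high prior probability. They argue that about $\log T$ components then suffice, so that the rate is $\sqrt{\log(T)/T}$ in every dimension. Their probability is over a random binning that is independent of the data. Such randomization cannot give a guarantee that is uniform in the truth, because minimax lower bounds also apply to randomized estimators.

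The underlying question survives this objection. How fast is a density learned when the density itself is typical under the prior? We answer that question exactly, without using their theorems.

Each component has a weight and $p$ further parameters, where $p=D+D(D+1)/2$ if means and covariances both vary. Define

$$d_T:=\frac{\alpha(p+1)}{2}\log T .$$

Suppose that $f$ is drawn from the prior, the data are i.i.d. from $f$, the base measure is regular, and $D\ge2$ is fixed. Our main result, Theorem 4, shows that the predictive density $\hat f_T$ and a posterior draw $f'$ satisfy, in probability,

$$\mathrm{D_{KL}}(f\,\|\,\hat f_T)\sim\frac{d_T}{2T},\qquad h^2(f,\hat f_T)\sim\frac{d_T}{8T},\qquad h^2(f,f')\sim\frac{d_T}{4T}.$$

No estimator improves the first two constants. These are the formulas for a regular parametric model with $d_T$ parameters, although $f$ has infinitely many overlapping components. The sample occupies about $\alpha\log T$ components, and asymptotically one half of them count.

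Three further results accompany this one.

- Theorem 1 gives an explicit bound of order $\log(T)/T$ on the Bayes risk for every $T$ and $D$.
- Theorem 5 shows that the analogue of the Schwarz penalty is $\alpha(p+1)(\log T)^2/8$. This remains true if the researcher uses the wrong concentration, or a wrong base measure at finite divergence from the true one.
- Theorem 6 treats hidden Markov data with state-specific means and covariances, drawn from the hierarchical Dirichlet prior. The cumulative risk is asymptotic to $\gamma^2\log T\,(\log\log T)^2/2$, where $\gamma$ is the top-level concentration.

All of these statements average over the prior or hold with high prior probability. They say nothing about a particular fixed density, and so they do not conflict with minimax bounds.

Section 2 gives the intuition and Section 3 discusses earlier work. Section 4 defines the model. Section 5 develops the two tools we need, and Section 6 states the convergence rates. Section 7 concludes. The proofs are in the appendices.

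## 2 Intuition

The $k$th stick-breaking weight is roughly $e^{-k/\alpha}$. A component appears in the sample when its weight exceeds $1/T$, which gives $\alpha\log T$ occupied components. A typical small component, however, lies underneath the large ones. If its weight is $w$, moving it changes the density by about $w$ in Hellinger distance, so the data detect it only when $w>T^{-1/2}$. This leaves $(\alpha/2)\log T$ visible components and $d_T$ visible parameters. Each should cost $1/(2T)$.

This count could be too high, since overlapping components may imitate one another. Here dimension helps. There are about $m^D$ moments of degree at most $m$, so $n$ generic components can be distinguished locally by moments of degree about $n^{1/D}$. When $D\ge2$ and $n\asymp\log T$, the resulting loss of precision is only $T^{o(1)}$ in almost all directions.

The count could also be too low, since the posterior must consider invisible components and distant configurations with nearly the same density. We avoid analyzing these by using self-similarity. Deleting the first component of a Dirichlet process and renormalizing gives another Dirichlet process. This leads to an identity saying that two different risks sum to at most about $d_T/T$. The local argument shows that each is at least about $d_T/(2T)$, and so both bounds are attained.

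## 3 Literature Review

Our question is a quantitative version of the theorem of Doob (1949), which gives consistency for prior-almost every truth. Clarke and Barron (1990) obtain the exact information asymptotics in regular parametric models. Haussler and Opper (1997) and Yang and Barron (1999) bound cumulative risks in general models through metric entropy. Applied to a truncated stick-breaking series, such arguments give a risk of order $(\log T)^2/T$. Watanabe (2009) develops exact asymptotics for singular models of fixed dimension, including finite mixtures.

A second literature studies Dirichlet process mixtures at a fixed truth. Ghosal and van der Vaart (2001) obtain the parametric rate up to powers of $\log T$ for univariate Gaussian mixtures. Shen, Tokdar, and Ghosal (2013) and Canale and De Blasi (2017) treat smooth multivariate densities, with exponents that depend on $D$. Ascolani (2026) considers finite true mixtures and shows that the superfluous components receive posterior mass at most about $T^{-1/2}$. The same threshold appears in our count. We know of no earlier result giving the exact order, or the constant, of the density risk when the truth is itself a Dirichlet process mixture.

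Several of our tools have precedents. Comparing a random system with itself after deleting one element is the cavity method (Aizenman, Sims, and Starr 2003). Guo, Shamai, and Verdú (2008) express derivatives of mutual information as estimation losses in Poisson channels, and our derivative calculation is of that kind. Améndola, Ranestad, and Sturmfels (2018) study the generic rank of Gaussian moment maps. Anderson et al. (2014) show how dimension improves the conditioning of generic mixtures. Lemma 2 is the usual leading-coefficient bound for Mahler measure.

For dynamics, we use the infinite hidden Markov model of Teh et al. (2006). Teh and Jordan (2010) discuss the doubly logarithmic growth of clusters under hierarchical Dirichlet priors. Han, Jiang, and Wu (2024) determine minimax prediction rates for hidden Markov models with finitely many states.

## 4 Data Generating Process

Let $\phi_\theta$ be the Gaussian density on $\mathbb R^D$ with mean $\mu$ and covariance $\Sigma$. We treat two models together.

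- In the *location-scale model*, $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, and $p=D+D(D+1)/2$.
- In the *location model*, $\theta=\mu$, $\Sigma=\mathbb I_D$, and $p=D$.

In both, $\theta$ ranges over an open convex set $\Theta\subset\mathbb R^p$.

**Definition 1** (Data Generating Process). Draw $v_k\sim\mathrm{Beta}(1,\alpha)$ and $\theta_k\sim H$, all independently. Following Sethuraman (1994), set

$$w_k:=v_k\prod_{j<k}(1-v_j),\qquad G:=\sum_{k\ge1}w_k\delta_{\theta_k},\qquad f:=\sum_{k\ge1}w_k\phi_{\theta_k}.$$

Given these variables, $X_T:=(x_1,\dots,x_T)$ is an i.i.d. sample from $f$.

Let $B(\theta)$ be the smallest integer that is at least $\max\{2,|\mu|,\|\Sigma\|,\|\Sigma^{-1}\|\}$.

**Assumption 1** (Base Measure). $H$ has a bounded, positive, continuously differentiable density on $\Theta$, and $\mathbb E\log B(\theta_1)<\infty$.

We maintain Assumption 1 throughout. Every nondegenerate normal-inverse-Wishart law satisfies it, as does every nondegenerate Gaussian law in the location model.

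Probabilities and expectations refer to the joint law of the parameters and the data. Limits are taken as $T\to\infty$ with $D$ and the prior fixed. "With high probability" means with probability tending to one. We write $h^2(f,g):=\frac12\int(\sqrt f-\sqrt g)^2$ and use $I(\cdot\,;\cdot)$ for mutual information.

**Definition 2** (Bayes Risk). The predictive density is $\hat f_T:=\mathbb E[f\mid X_T]$. Its risk and cumulative risk are

$$R_T:=\mathbb E\,\mathrm{D_{KL}}(f\,\|\,\hat f_T)=I(G;x_{T+1}\mid X_T),\qquad I_T:=\sum_{t=0}^{T-1}R_t=I(G;X_T).$$

We let $f'$ denote a posterior draw, independent of $f$ given $X_T$. We also set $\ell(r):=r-1-\log r\ge0$, so that $\mathrm{D_{KL}}(f\,\|\,g)=\int f\,\ell(g/f)$ for densities $g$.

## 5 Counting Components

### 5.1 Removing One Component

Let $A:=(v_1,\theta_1)$ and $i_T:=I(A;X_T)$. We can write

$$f=v_1\phi_{\theta_1}+(1-v_1)f^-,$$

where the mixing measure $G^-$ of $f^-$ is independent of $A$ and has the same law as $G$. This decomposition already gives the rate.

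**Theorem 1** (Bounding the Risk). *For every $D\ge1$ and $T\ge1$,*

$$\mathbb E\,h^2(f,f')\le R_T\le\frac{(1+\alpha)\,i_T}{T}\le\frac{1+\alpha}{T}\left(\frac{p+1}{2}\log T+C_H\right),$$

*where $C_H:=p\log(5D)+2(p+1)\,\mathbb E\log B(\theta_1)+2$.*

Theorem 1 ignores the fact that the first component hides the others. To measure that effect, let $\tilde f_T:=\mathbb E[f\mid A,X_T]$ and define a second risk,

$$S_T:=\mathbb E\int\phi_{\theta_1}\,\ell(f/\tilde f_T).$$

**Proposition 2** (One-Component Identity). *For every $D\ge1$ and $T\ge1$,*

$$R_{T-1}+S_{T-1}=\frac{\alpha\, i_T}{T}+i_T-i_{T-1}.\tag{1}$$

### 5.2 Isolating the Visible Components

To bound both risks from below, we give the researcher extra information. We reveal the largest, smallest, and most unusual components exactly, and reveal the rest up to a small error. The remaining problem still has almost $d_T$ regular parameters.

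**Proposition 3** (Local Experiment). *Let $D\ge2$ and $\epsilon\in(0,1)$. There are numbers $\delta_T\to0$ and, for each $T$, a $\sigma$-field $\mathcal G$ generated by functions of the parameters, together with a $\mathcal G$-measurable index set $\mathcal K$, density $f_*$, and event $E_T$, such that $\Pr(E_T)\to1$ and the following hold.*

1. *The components $(w_k,\theta_k)$ with $k\notin\mathcal K$ are $\mathcal G$-measurable. Put $f_{\rm out}:=\sum_{k\notin\mathcal K}w_k\phi_{\theta_k}$. On $E_T$, both $f/f_*$ and $f_{\rm out}/f_*$ lie in $[1-\delta_T,1+\delta_T]$ everywhere.*
2. *Write $\|g\|_*^2:=\int g^2/f_*$. For any functions $g_T$ computed from $\mathcal G$, $X_T$, and independent randomization,*
$$\Pr\left(T\|f-g_T\|_*^2\le(1-\epsilon)d_T\right)\to0 .$$

## 6 Convergence Rates

### 6.1 The Marginal Density

**Theorem 4** (Exact Rate). *Let $D\ge2$ and let the data follow Definition 1.*

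1. *The predictive density satisfies*
$$\frac{2T}{d_T}\,\mathrm{D_{KL}}(f\,\|\,\hat f_T)\to1\quad\text{and}\quad\frac{8T}{d_T}\,h^2(f,\hat f_T)\to1\quad\text{in }L^1 .$$
*In particular, $R_T\sim\alpha(p+1)\log(T)/(4T)$.*
2. *For every $\epsilon>0$ and every sequence of possibly randomized density estimators $g_T$, with high probability*
$$\mathrm{D_{KL}}(f\,\|\,g_T)\ge(1-\epsilon)\frac{d_T}{2T}\quad\text{and}\quad h^2(f,g_T)\ge(1-\epsilon)\frac{d_T}{8T}.$$
3. *A posterior draw satisfies $4T\,h^2(f,f')/d_T\to1$ in probability.*

Markov's inequality turns part 3 into a statement with the quantifiers that Chang and Sangrey have in mind.

**Corollary 4.1** (Contraction with High Prior Probability). *Let $D\ge2$ and $\epsilon,\delta>0$. For each large $T$, there is a set of densities with prior probability at least $1-\delta$ such that, when the data are i.i.d. from any $f$ in this set, the expected posterior probability of*

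$$\left\{g:\ (1-\epsilon)\frac{\alpha(p+1)\log T}{8T}\le h^2(f,g)\le(1+\epsilon)\frac{\alpha(p+1)\log T}{8T}\right\}$$

*is at least $1-\epsilon$.*

### 6.2 The Marginal Likelihood

The next result is the analogue of the Clarke-Barron theorem. It does not require the researcher to know the hyperparameters.

**Theorem 5** (Marginal Likelihood). *Let $D\ge2$ and let the data follow Definition 1. Let $m'$ be the marginal likelihood under a Dirichlet process prior with any concentration $\alpha'>0$ and any base measure $H'$ satisfying $\mathrm{D_{KL}}(H\,\|\,H')<\infty$. Then*

$$\frac{1}{(\log T)^2}\left(\sum_{t=1}^T\log f(x_t)-\log m'(X_T)\right)\to\frac{\alpha(p+1)}{8}\quad\text{in }L^1 .$$

### 6.3 The Transition Density

Chang and Sangrey use a hierarchical Dirichlet process for the dynamics. We consider the version without autoregressive coefficients.

**Definition 3** (Hidden Markov Process). Draw stick-breaking weights $w$ with concentration $\gamma$. Given $w$, draw the rows $\pi_1,\pi_2,\dots$ of a transition matrix independently from the Dirichlet process with concentration $\alpha$ and base measure $w$. Draw $\theta_k\sim H$ independently. Let $s_t$ be a Markov chain with transition matrix $\pi$ and $s_1=1$. Given the states, draw $x_t\sim\phi_{\theta_{s_t}}$ independently.

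Let $p_\xi(\cdot\mid X_t)$ be the conditional density of $x_{t+1}$ given $X_t$ and $\xi:=(w,\pi,\theta)$. Let $m(\cdot\mid X_t)$ be the Bayesian predictive density.

**Theorem 6** (Cumulative Risk of the Transition Density). *Under Definition 3, for each fixed $D\ge1$,*

$$\sum_{t=0}^{T-1}\mathbb E\,\mathrm{D_{KL}}\big(p_\xi(\cdot\mid X_t)\,\|\,m(\cdot\mid X_t)\big)\sim\frac{\gamma^2}{2}\log T\,(\log\log T)^2 .$$

The average risk is therefore smaller than the order $(\log T)^2/T$ that Chang and Sangrey propose. The reason is that the hierarchical prior visits only about $\gamma\log\log T$ states.

## 7 Conclusion

For densities drawn from a Dirichlet process mixture of Gaussians with a regular base measure, the rate $\sqrt{\log(T)/T}$ is exact in every fixed dimension $D\ge2$. Dimension enters the leading term only through the number of parameters in one component.

Our results have three limits. For $D=1$, we prove only the upper bound in Theorem 1 for the marginal density. The exact constants hold $D$ fixed. For dependent data, we determine only the cumulative risk, and we do not allow autoregressive components.

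## Appendix A Information Bounds

We use a standard property of the Dirichlet$(\frac12,\dots,\frac12)$ mixture of Krichevsky and Trofimov (1981). On a string of length at most $T$ from $n$ symbols, its log probability falls short of the maximized i.i.d. log likelihood by at most $\frac{n-1}2\log T+Cn$, with $C$ universal. For $n=2$, the shortfall is at most $\frac12\log T+\log2$.

### A.1 The Information in One Component

**Lemma 1.** *Let $J_T:=I(\theta;y_1,\dots,y_T)$, where $\theta\sim H$ and the $y_t$ are i.i.d. from $\phi_\theta$. Then*

$$J_T\le\frac p2\log T+C_H-1,\qquad i_T\le\frac{p+1}2\log T+C_H .$$

*Proof.* Let $B=B(\theta)$. Round each coordinate of $\theta$ toward zero to a multiple of $1/(2DB\sqrt T)$, and call the result $\bar\theta$. Given $B$, it takes at most $(5DB^2\sqrt T)^p$ values. The entropy of $B$ is at most $2\mathbb E\log B$, because $\sum_{b\ge2}b^{-2}\le1$.

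The eigenvalues $e_i$ of $\Sigma^{-1/2}(\bar\Sigma-\Sigma)\Sigma^{-1/2}$ satisfy $\sum e_i^2\le1/(4T)$. Hence $\|\bar\Sigma^{-1}\|\le2B$, and

$$\mathrm{D_{KL}}(\phi_\theta\,\|\,\phi_{\bar\theta})\le B|\mu-\bar\mu|^2+\frac12\sum_i\ell\Big(\frac1{1+e_i}\Big)\le\frac1{8T}+\sum_ie_i^2\le\frac1T .$$

Now $J_T$ is at most the entropy of $(B,\bar\theta)$ plus $T\,\mathbb E\,\mathrm{D_{KL}}(\phi_\theta\,\|\,\phi_{\bar\theta})$. This is the first bound.

Let $c\in\{0,1\}^T$ record which observations come from the first component. Then

$$i_T\le I(A;c,X_T\mid G^-)\le I(v_1;c)+J_T\le\tfrac12\log T+\log2+J_T.\qquad\square$$

### A.2 Proof of Theorem 1

The observations are conditionally i.i.d., so $R_t=I(G;x_{t+1})-I(X_t;x_{t+1})$ is nonincreasing in $t$. Also $R_0\le J_1<\infty$.

Let $N:=\sum_tc_t$. Given $A$ and $c$, the data consist of $T-N$ draws from $f^-$ and $N$ draws that are independent of $G^-$. Therefore

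$$I_T=i_T+I(G^-;X_T\mid A)\le i_T+\mathbb E\,I_{T-N}.$$

Monotonicity gives $I_T-I_{T-N}\ge NR_T$, and $\mathbb EN=T/(1+\alpha)$. Thus $R_T\le(1+\alpha)i_T/T$, and Lemma 1 bounds $i_T$.

Finally, $f$ and $f'$ are i.i.d. given $X_T$, so

$$\mathbb E\,h^2(f,f')=\mathbb E\int\mathrm{Var}\big(\sqrt f\mid X_T\big)\le\mathbb E\int\Big(\sqrt f-\sqrt{\hat f_T}\Big)^2\le R_T.\qquad\square$$

### A.3 Proof of Proposition 2

For $v\in(0,1)$, put $f_v:=v\phi_{\theta_1}+(1-v)f^-$ and $F_v:=\prod_{t\le T}f_v(x_t)$. Let $m_v$ be the average of $F_v$ over $G^-$. Define

$$U(v):=I(G^-;X_T\mid\theta_1,v_1=v)=\mathbb E\int F_v\log\frac{F_v}{m_v}.$$

Revealing $c$ as above shows that $U(v)\le I_T$. Lower semicontinuity of mutual information then gives $U(0+)=I_T$.

On a compact subinterval of $(0,1)$, the ratio $F_v/F_{1/2}$ is bounded above and below and $|\partial_vF_v|\le CF_{1/2}$. The same is true of $m_v$. The derivative of the integrand is thus dominated by $CF_{1/2}(1+|\log(F_{1/2}/m_{1/2})|)$, which is integrable. Differentiating the logarithm contributes zero, so

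$$U'(v)=\mathbb E\int(\partial_vF_v)\log\frac{F_v}{m_v}.$$

By symmetry, we may replace $\partial_vF_v$ by $T(\phi_{\theta_1}-f^-)(x_T)\prod_{t<T}f_v(x_t)$. The logarithm equals $\log(f_v/\tilde f_{T-1})(x_T)$ plus a term free of $x_T$, and that term integrates to zero. Since $(1-v)(f^--\phi_{\theta_1})=f_v-\phi_{\theta_1}$,

$$-(1-v)U'(v)=T\,\mathbb E\left[\mathrm{D_{KL}}(f\,\|\,\tilde f_{T-1})+\int\phi_{\theta_1}\ell(f/\tilde f_{T-1})\ \middle|\ v_1=v\right].\tag{2}$$

Here we used $\mathbb E[f/\tilde f_{T-1}\mid A,X_{T-1}]=1$. In particular, $U'\le0$.

The variable $v_1$ has survival function $(1-v)^\alpha$ and density $\alpha(1-v)^{\alpha-1}$. Hence

$$i_T=I_T-\mathbb E\,U(v_1)=-\int_0^1U'(v)(1-v)^\alpha\,dv=\frac1\alpha\,\mathbb E\big[-(1-v_1)U'(v_1)\big].$$

The chain rule gives $\mathbb E\,\mathrm{D_{KL}}(f\,\|\,\tilde f_{T-1})=R_{T-1}-(i_T-i_{T-1})$. Substituting (2) proves (1). $\square$

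## Appendix B The Local Experiment

### B.1 Conditioning of Random Gaussian Components

Write $\log^-r:=\max\{0,-\log r\}$.

**Lemma 2.** *Let $\theta_1,\dots,\theta_n\in\mathbb R^p$ be independent, each with density at most $\bar h$ and supported in a cube of side $\Lambda$. Let $P$ be a nonzero polynomial with integer coefficients and degree at most $e$ in each scalar variable. Then*

$$\mathbb E\log^-|P(\theta_1,\dots,\theta_n)|\le2\bar h\Lambda^{p-1}npe .$$

*Proof.* Factor $P=P_1\prod_i(t-z_i)$ in one scalar variable $t$. The leading coefficient $P_1$ is a nonzero integer polynomial in the other variables, and so is almost surely nonzero. For every complex $z$, we have $\int_{\mathbb R}\log^-|t-z|\,dt\le2$. Therefore

$$\mathbb E\log^-|P|\le\mathbb E\log^-|P_1|+2\bar h\Lambda^{p-1}e .$$

After $np$ such steps, a nonzero integer remains. $\square$

The next lemma is the only place where we use $D\ge2$.

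**Lemma 3.** *Let $D\ge2$ and $c>0$. Let $\theta_1,\dots,\theta_n$ be i.i.d. with a bounded density on a compact set $\Theta_0\subset\Theta$. For $u=(u_{k0},u_{k1})_{k\le n}\in(\mathbb R\times\mathbb R^p)^n$, put*

$$g_u:=\sum_k\big(u_{k0}\phi_{\theta_k}+u_{k1}\cdot\nabla_\theta\phi_{\theta_k}\big).$$

*With probability tending to one as $n\to\infty$, there is a subspace of codimension at most $n^{2/3}$ on which $\|g_u\|_{L^1}\ge e^{-cn}|u|$.*

*Proof.* Let $s:=\lceil n^{1/D}\rceil$. Consider the monomials $x^a$ with $a\in\{0,\dots,3s-1\}^D$. Their degrees are at most $m:=3sD=O(\sqrt n)$. The map $u\mapsto(\int x^ag_u)_a$ is a matrix with $N:=(p+1)n$ columns. By Isserlis' formula, its entries are integer polynomials in the $\theta_k$ of degree at most $m$.

This polynomial matrix has full column rank. To see this, recall that for a polynomial $q$,

$$\int q\,\phi_\theta=\Big[\exp\Big(\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Big)q\Big](\mu).$$

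Take the $\mu_k$ to be distinct points of $\{1,\dots,s\}^D$. In the location-scale model, evaluate the polynomial entries at $\Sigma_k=0$. Up to nonzero factors, the columns become the functionals $q(\mu_k)$, $\partial_iq(\mu_k)$, and $\partial_i\partial_jq(\mu_k)$ for $i\le j$. These are independent by tensor-product Hermite interpolation. In the location model, the exponential operator is invertible on the span of our monomials, and the same interpolation applies.

Choose $N$ rows whose determinant $P$ is a nonzero polynomial. Its degree in each scalar variable is at most $(p+1)m$, so Lemma 2 gives $\mathbb E\log^-|P|=O(n^{3/2})$. On $\Theta_0$, the singular values $\sigma_i$ of this square matrix are at most $\bar\sigma:=N(Cm)^m$, where $C\ge1$. Hence

$$\mathbb E\sum_i\log(\bar\sigma/\sigma_i)=O(n^{3/2}\log n).$$

All terms are nonnegative. The expected number of $\sigma_i$ below $e^{-cn/2}$ is therefore $O(\sqrt n\log n)$, and with probability tending to one there are at most $n^{2/3}$.

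Let $u$ be a unit vector in the span of the remaining right singular vectors. Some moment of $g_u$ has absolute value at least $e^{-cn/2}/\sqrt N$. Splitting the integral at $|x|=n$ and using Gaussian tails gives

$$\Big|\int x^ag_u\Big|\le n^m\|g_u\|_{L^1}+e^{-c'n^2}$$

for some $c'>0$ and all large $n$. Since $n^m=e^{o(n)}$, the claim follows. $\square$

### B.2 Proof of Proposition 3

Put $\eta:=\epsilon/20$, $L:=\log T$, and $\rho:=T^{-1/2+\eta}$. The constant $C$ may change from line to line but does not depend on $T$.

**Part 1: The revealed information.** Choose a compact convex set $\Theta_0\subset\Theta$ with $H(\Theta_0)>1-\eta$. Let

$$K:=\lfloor(\tfrac12-5\eta)\alpha L\rfloor,\qquad\mathcal K:=\{k:3\eta\alpha L<k\le K,\ \theta_k\in\Theta_0\}.$$

With high probability, $|\mathcal K|\ge(1-17\eta)\alpha L/2$. Let $k_0:=\min\mathcal K$ and $\mathcal K':=\mathcal K\setminus\{k_0\}$.

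For $k\in\mathcal K'$, round $w_k$ up to a multiple $w_k^*$ of $\rho$. Round each coordinate of $\theta_k$ up to a multiple of $\rho/w_k^*$, obtaining $\theta_k^*$. Let $\mathcal G$ reveal $\mathcal K$, all components outside $\mathcal K$, the atom $\theta_{k_0}$, and these rounded values. What remains unknown is

$$u:=\big(w_k-w_k^*,\ w_k^*(\theta_k-\theta_k^*)\big)_{k\in\mathcal K'}\in(-\rho,0]^{(p+1)|\mathcal K'|}.$$

The weight $w_{k_0}$ is determined by $u$, because the weights sum to one. Write $f_u$ for the resulting density. Let $f_*$ and $w_{k_0}^*$ be the density and this weight at $u=0$.

Let $E_T$ be the $\mathcal G$-measurable event on which $\mathcal K'$ is nonempty and four conditions hold. The first three are as follows, and the fourth is given in Part 2.

- (a) $T^{-1/2+4\eta}\le w_k^*\le T^{-2\eta}$ for all $k\in\mathcal K$.
- (b) For each $k\in\mathcal K'$, the closed rounding cell of $\theta_k$ lies in $\Theta_0$.
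- (c) For all $\theta\in\Theta_0$, the function $\phi_\theta$ and its first two $\theta$-derivatives are bounded in absolute value by $Lf_{\rm out}$.

Condition (a) holds with high probability because $k^{-1}\log w_k\to-1/\alpha$ almost surely. Under (a), the cells have side at most $T^{-3\eta}$. The probability that one of the first $K$ atoms is within $\sqrt p\,T^{-3\eta}$ of the boundary of $\Theta_0$ is $O(KT^{-3\eta})$. This gives (b).

For (c), recall that $H$ has full support. In the location-scale model, almost surely some atom has covariance larger than twice every covariance in $\Theta_0$. In the location model, almost surely there are atoms within distance one of each point $\pm re_i$, for any fixed large $r$. In either case, finitely many components dominate all the functions in (c) up to a finite random constant. For large $T$, these components lie outside $\mathcal K$.

On $E_T$, conditions (a)–(c) give $0\le f_u-f_{\rm out}\le L^CT^{-2\eta}f_{\rm out}$ for every $u$ in the cube. This proves the first assertion. Off $E_T$, we define $f_*$ to be any fixed positive density.

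**Part 2: Linearization.** Define the vector-valued function $\psi$ by

$$f_*\psi:=\big(\phi_{\theta_k^*}-\phi_{\theta_{k_0}},\ \nabla_\theta\phi_{\theta_k^*}\big)_{k\in\mathcal K'}.$$

Let $F:=\int\psi\psi^\top f_*$ and $f_u^0:=f_*(1+u\cdot\psi)$. We have $\int\psi f_*=0$ and $|\psi|\le L^C$, so $f_u^0$ is a density. Taylor's theorem and (a)–(c) give

$$|f_u-f_u^0|\le L^C\max_k\frac{\rho^2}{w_k^*}\,f_*\le L^CT^{-1/2-2\eta}f_*.\tag{3}$$

The last condition defining $E_T$ is the following.

- (d) At least $(1-18\eta)d_T$ eigenvalues of $F$ are at least $T^{-\eta}$.

To see that (d) holds with high probability, note that given $\mathcal K$, the atoms indexed by $\mathcal K'$ are i.i.d. from $H(\cdot\mid\Theta_0)$. Lemma 3, with $c$ small, gives a subspace of codimension $o(L)$ on which $\|g_u\|_{L^1}\ge T^{-\eta/4}|u|$. Intersect it with $\{\sum_ku_{k0}=0\}$, which removes the term $\phi_{\theta_{k_0}}$. Replacing $\theta_k$ by $\theta_k^*$ changes $g_u$ by at most $L^CT^{-3\eta}|u|$ in $L^1$. Since $\|g\|_{L^1}\le\|g\|_*$, we obtain $u^\top Fu\ge T^{-\eta}|u|^2$ on the intersection. The min-max principle gives (d).

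**Part 3: The conditional prior.** Put $r_k:=\sum_{j>k}w_j$. The vector $(w_1,\dots,w_K)$ has density

$$\alpha^Kr_K^{\alpha-1}\Big/\prod_{k=1}^{K-1}r_k,$$

and it is independent of $(w_j/r_K)_{j>K}$. As $u$ ranges over the cube, $r_K$ is fixed. Every weight, and hence every $r_k$, changes by a factor $1+O(KT^{-3\eta})$. The density of $H$ changes by a factor $1+O(T^{-3\eta})$ on each cell.

Thus, uniformly on $E_T$, the conditional density of $u$ is within a factor $1+o(1)$ of the uniform density. By (3), $T\|f_u-f_u^0\|_*^2\to0$ uniformly. Samples of size $T$ from $f_u$ and $f_u^0$ are therefore within $o(1)$ in total variation.

It now suffices to fix $\mathcal G$ in $E_T$, take $u$ uniform, draw the data from $f_u^0$, and show that

$$\Pr\big(T\|f_u^0-g_T\|_*^2\le(1-19\eta)d_T\big)\to0\tag{4}$$

uniformly. All estimates below are uniform on $E_T$.

**Part 4: The conditional posterior.** Let $\mathcal V$ be the span of the eigenvectors of $F$ with eigenvalue at least $T^{-\eta}$, and let $d:=\dim\mathcal V$. A subscript $\mathcal V$ denotes orthogonal projection. Reveal $u-u_{\mathcal V}$ as well, and set

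$$z:=(TF)^{1/2}u_{\mathcal V},\qquad y:=(TF)^{-1/2}\sum_t\psi_{\mathcal V}(x_t),$$

where the matrices act on $\mathcal V$. Then $\mathbb E[y\mid u]=z$ and $\mathbb E|y-z|^2\le2d$. By Bessel's inequality, $T\|f_u^0-g_T\|_*^2\ge|z-\hat z|^2$ for some $\hat z$ determined by $g_T$ and $\mathcal G$.

Uniformly over the cube, the log likelihood relative to $f_*$ differs from $u\cdot\sum_t\psi(x_t)-\frac T2u^\top Fu$ by at most

$$L^C\Big(T\rho^3+\rho^2\Big\|\sum_t\big(\psi\psi^\top(x_t)-F\big)\Big\|\Big).$$

The expected norm is at most $L^C(\sqrt T+T\rho)$. Since $\eta<1/20$, the error tends to zero in probability. With high probability, the posterior density of $z$ is therefore within a factor $1+o(1)$ of the $N(y,\mathbb I_d)$ density conditioned on the corresponding section of the cube.

With high probability, the true $u$ is at distance at least $\rho/L^2$ from the boundary of the cube. In $z$-coordinates, the section then contains a ball of radius $T^{\eta/2}/L^2$ around the true $z$. It therefore contains, with high probability, the ball of radius $L$ around $y$. That ball has $N(y,\mathbb I_d)$-probability $1-o(1)$, because $d=O(L)$.

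Hence, with high probability, the posterior of $z$ is bounded by twice the $N(y,\mathbb I_d)$ law. Among balls of a given radius, the one centered at $y$ has the largest Gaussian probability. So

$$\Pr\big(|z-\hat z|^2\le(1-\eta)d\big)\le2\Pr\big(\chi_d^2\le(1-\eta)d\big)+o(1)\to0 .$$

Condition (d) now gives (4). $\square$

## Appendix C Exact Rates

### C.1 Proof of Theorem 4

**Part 1: Arbitrary estimators.** Apply Proposition 3 with any $\epsilon$. On $E_T$, move $g_T(x)$ to the nearest point of $[(1-\delta_T)f_*(x),(1+\delta_T)f_*(x)]$. This interval contains $f(x)$, so the move cannot increase $f\ell(g_T/f)$ or $(\sqrt f-\sqrt{g_T})^2$. After the move, these quantities are respectively $\frac12+o(1)$ and $\frac14+o(1)$ times $(f-g_T)^2/f_*$, uniformly in $x$.

This proves assertion 2. The Hellinger bound remains valid when $\sqrt{g_T}$ is replaced by any real-valued function of the data and the randomization. Taking $g_T=\hat f_T$ gives

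$$R_T\ge(1-o(1))\frac{d_T}{2T}.\tag{5}$$

**Part 2: The second risk.** Given the parameters and the data, draw an index $\kappa$ with $\Pr(\kappa=k)=w_k$. Put $A':=(w_\kappa,\theta_\kappa)$. The stick-breaking weights are invariant in law under size-biased permutation (Pitman 1996), so $(G,A',X_T)$ has the same law as $(G,A,X_T)$. Thus

$$S_T=\mathbb E\int\phi_{\theta_\kappa}\,\ell\big(f/\mathbb E[f\mid A',X_T]\big).$$

For a positive variable $Y$, the function $g\mapsto\mathbb E\,\ell(Y/g)$ is minimized at $g=\mathbb EY$. The expression above therefore cannot increase if we also condition on $\mathcal G$ and $\kappa$.

Let $\bar f:=\mathbb E[f\mid\mathcal G,X_T]$. The event $\{\kappa=k\notin\mathcal K\}$ has conditional probability $w_k\mathbf 1\{k\notin\mathcal K\}$, which is $\mathcal G$-measurable. On this event $A'$ is determined by $\mathcal G$, and so the enlarged conditional mean equals $\bar f$. Discarding the nonnegative contribution of $\kappa\in\mathcal K$ gives

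$$S_T\ge\mathbb E\int f_{\rm out}\,\ell(f/\bar f)\ge\big(\tfrac12-o(1)\big)\,\mathbb E\big[\mathbf 1_{E_T}\|f-\bar f\|_*^2\big].$$

The last step holds because $f$, $\bar f$, and $f_{\rm out}$ are all uniformly $(1+o(1))f_*$ on $E_T$. By Proposition 3, with $\epsilon$ arbitrary,

$$S_T\ge(1-o(1))\frac{d_T}{2T}.\tag{6}$$

**Part 3: The upper bound.** Let $b_T:=\prod_{t\le T}(1+\alpha/t)\sim T^\alpha/\Gamma(1+\alpha)$. Multiply (1) by $b_{T-1}$ and use (5) and (6):

$$b_Ti_T-b_{T-1}i_{T-1}\ge(1-o(1))(b_T-b_{T-1})\frac{d_T}\alpha .$$

Since $d_T$ is slowly varying, summation gives $i_T\ge(1-o(1))d_T/\alpha$. Lemma 1 gives the reverse inequality. Thus $i_T\sim d_T/\alpha$.

Fix $\lambda\in(0,1)$ and sum (1) over $\lambda T<t\le T$. The increments of $i_t$ add up to $o(d_T)$, so

$$\sum_{\lambda T<t\le T}(R_{t-1}+S_{t-1})=(1+o(1))\,d_T\log(1/\lambda).$$

Subtracting (6) and using the monotonicity of $R_t$ gives

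$$(1-\lambda)TR_T\le\big(\tfrac12+o(1)\big)d_T\log(1/\lambda).$$

Letting $\lambda\uparrow1$ and recalling (5) proves $R_T\sim d_T/(2T)$.

The nonnegative variable $Y_T:=2T\,\mathrm{D_{KL}}(f\,\|\,\hat f_T)/d_T$ now has mean tending to one. Part 1 gives $\mathbb E(1-Y_T)_+\to0$. Hence $Y_T\to1$ in $L^1$.

**Part 4: Hellinger loss.** We claim that, for every $\tau>0$,

$$\frac{T}{d_T}\int_{|\log(f/\hat f_T)|>\tau}f\,\ell(\hat f_T/f)\to0\quad\text{in }L^1.\tag{7}$$

Apply Proposition 3 again, and let $\mathcal N:=\{x:|\hat f_T/f_*-1|\le\sqrt{\delta_T}\}$. Let $g_T$ equal $\hat f_T$ on $\mathcal N$ and $f_*$ elsewhere. On $E_T$ and outside $\mathcal N$, we have $f\ell(\hat f_T/f)\ge c\delta_Tf_*$ for a constant $c>0$, while $(f-g_T)^2/f_*\le\delta_T^2f_*$. Therefore

$$\tfrac12\|f-g_T\|_*^2\le\int_{\mathcal N}f\,\ell(\hat f_T/f)+o(1)\,\mathrm{D_{KL}}(f\,\|\,\hat f_T).$$

With high probability, the left side is at least $(1-\epsilon)d_T/(2T)$. Since $Y_T\to1$, the integral over $\mathcal N^c$ is at most $\epsilon d_T/T$ with high probability. For large $T$, the region in (7) lies in $\mathcal N^c$ on $E_T$. This proves (7) in probability, and the uniform integrability of $Y_T$ gives convergence in $L^1$.

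We always have $(1-\sqrt r)^2\le\ell(r)$. When $|\log r|\le\tau$, the ratio of the two sides is $\frac12+O(\tau)$. Letting $\tau\downarrow0$ in (7) gives $8Th^2(f,\hat f_T)/d_T\to1$ in $L^1$. This completes assertion 1.

**Part 5: The posterior.** Put

$$a:=\sqrt f-\sqrt{\hat f_T},\qquad a':=\sqrt{f'}-\sqrt{\hat f_T},\qquad\sigma^2:=\frac{d_T}{4T}.$$

The pairs $(f,X_T)$ and $(f',X_T)$ have the same law. By Part 4, both $\|a\|_{L^2}^2$ and $\|a'\|_{L^2}^2$ equal $(1+o_P(1))\sigma^2$.

For fixed $\tau>0$, the functions $\sqrt{\hat f_T}\pm\tau a'$ are randomized estimators of $\sqrt f$. Part 1 gives $\|a\mp\tau a'\|_{L^2}^2\ge(1-o_P(1))\sigma^2$. Expanding the square yields

$$|\langle a,a'\rangle|\le(\tau/2+o_P(1))\sigma^2 .$$

Since $\tau$ is arbitrary, $h^2(f,f')=\frac12\|a-a'\|_{L^2}^2=(1+o_P(1))\sigma^2$. This is assertion 3. $\square$

### C.2 Proof of Theorem 5

Let $m$ be the marginal likelihood under $(\alpha,H)$, and put $\zeta_t:=\log(f/\hat f_t)(x_{t+1})$. Then

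$$\sum_{t=1}^T\log f(x_t)-\log m(X_T)=\sum_{t=0}^{T-1}\zeta_t .$$

Given $f$ and $X_t$, the mean of $\zeta_t$ is $\mathrm{D_{KL}}(f\,\|\,\hat f_t)$. By Theorem 4, the sum of these means, divided by $(\log T)^2$, tends to $\alpha(p+1)/8$ in $L^1$.

It remains to control the martingale part. We have $\ell(e^{-\zeta})\ge c\min\{\zeta^2,|\zeta|\}$. The martingale formed from $\zeta_t\mathbf 1\{|\zeta_t|\le1\}$ therefore has variance at most $CI_T=O((\log T)^2)$. By (7), $\mathbb E|\zeta_t|\mathbf 1\{|\zeta_t|>1\}=o(\log(t)/t)$. Both parts are thus $o((\log T)^2)$ in $L^1$.

To replace $m$ by $m'$, reveal the partition of the sample and the atoms of its $K_T$ clusters. By the Ewens formula and data processing,

$$\mathrm{D_{KL}}(m\,\|\,m')\le\mathbb EK_T\Big(\log\frac\alpha{\alpha'}+\mathrm{D_{KL}}(H\,\|\,H')\Big)+\log\frac{\Gamma(\alpha)\Gamma(\alpha'+T)}{\Gamma(\alpha')\Gamma(\alpha+T)}.$$

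Since $\mathbb EK_T=\sum_{t=0}^{T-1}\alpha/(\alpha+t)$, the right side is $O(\log T)$. Finally, $\mathbb E|\log(m/m')|\le\mathrm{D_{KL}}(m\,\|\,m')+2$. $\square$

## Appendix D Proof of Theorem 6

The sum in the theorem equals $I(\xi;X_T)$. Put $L:=\log T$, $M:=\max_{t\le T}s_t$, and $r_n:=\sum_{k>n}w_k$. Fix a small $\eta>0$.

### D.1 Upper Bound

Generate the chain by reading successive i.i.d. draws from each row. If $M>n$, one of the first $T$ draws from one of the first $n$ rows exceeds $n$. In the Pólya urn for a row, draw $t+1$ is a fresh draw from $w$ with probability $\alpha/(\alpha+t)$. Therefore

$$\Pr(M>n)\le\mathbb E\min\{1,CnLr_n\}.$$

The variable $-\log r_n$ is a sum of $n$ independent exponentials with rate $\gamma$. Chernoff's bound gives $\Pr(M>n)\le Ce^{-cn}$ for $n\ge(1+\eta)\gamma\log L$, with constants depending on $\eta$. Hence $\mathbb EM^2\le(1+o(1))\gamma^2(\log L)^2$.

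Encode the state path $s$ by first choosing $n$ with probability $2^{-n}$, and then using the Krichevsky-Trofimov mixture on $n$ symbols in each row. This gives $I(\xi;s)\le(\frac12L+C)\,\mathbb EM^2$. Lemma 1 gives $I(\xi;X_T\mid s)\le J_T\,\mathbb EM=O(L\log L)$. Adding the two proves the upper bound.

### D.2 Lower Bound

Let $K:=\lfloor(1-\eta)\gamma\log L\rfloor$ and $K':=\lceil2\gamma\log L\rceil$. With high probability, $M\le K'$. By the law of large numbers, with high probability each of $w_1,\dots,w_K,r_K$ is at least $L^{-1+\eta/2}$. We estimate the first $K\times K$ block of $\pi$ from $(\theta,X_T)$.

**Part 1: The transition matrix.** Given $w$, the vector $(\pi_{j1},\dots,\pi_{jK},\sum_{k>K}\pi_{jk})$ is Dirichlet with parameter $\alpha(w_1,\dots,w_K,r_K)$. Put $\tau:=\exp(-L^{1-\eta/4})$. By the gamma representation, a coordinate with parameter $a$ is below $\tau^2$ with probability at most $2\tau^a+\alpha\tau$.

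With high probability, all these coordinates in the first $K'$ rows are therefore at least $\tau^2$. On this set, the density of each row's vector is at most

$$\Gamma(\alpha)(2\tau^{-2})^{K+1}=T^{o(1)}.\tag{8}$$

Let $N_j$ count visits to $j$ before time $T$, and let $N_{jk}$ count transitions from $j$ to $k$. Each count differs from its compensator by a martingale with variance at most $T$. By Chebyshev's inequality and a union bound, with high probability

$$N_j\ge T\tau^2/2,\qquad|N_{jk}-\pi_{jk}N_j|\le L\sqrt T\qquad(j,k\le K).\tag{9}$$

**Part 2: Recovering the counts.** Consider the matrix of moments of orders $0,\dots,K'-1$ of the first coordinate of $x$ under $\phi_{\theta_1},\dots,\phi_{\theta_{K'}}$. Its determinant is an integer polynomial. It is nonzero, because it is a Vandermonde determinant when the variances are equal.

Since $\mathbb E\log B(\theta_1)<\infty$, there is a deterministic $\Lambda=e^{o(K')}=L^{o(1)}$ such that $\max_{k\le K'}B(\theta_k)\le\Lambda$ with high probability. Condition on this event. The atoms remain independent with bounded densities, and the entries of the matrix are at most $\exp(O((\log L)^2))$. Lemma 2 bounds the expected $\log^-$ of the determinant's absolute value by $L^{o(1)}$.

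By Cramer's rule, with high probability there are polynomials $q_j$ with

$$\int q_j\phi_{\theta_k}=\mathbf 1\{j=k\},\qquad\int q_j^2\phi_{\theta_k}\le T^{o(1)}\qquad(j,k\le K').$$

Given $\theta$ and a path with $M\le K'$, the sums $\sum_{t<T}q_j(x_t)$ and $\sum_{t<T}q_j(x_t)q_k(x_{t+1})$ are unbiased for $N_j$ and $N_{jk}$. Their summands are one-dependent, so their variances are at most $T^{1+o(1)}$. Let $\hat\pi_{jk}$ be the second sum divided by the first. By (9), with high probability

$$\max_{j,k\le K}|\hat\pi_{jk}-\pi_{jk}|\le T^{-1/2+\eta}.\tag{10}$$

**Part 3: Information.** Let $E$ be the event that (10) holds and that the Dirichlet coordinates of the first $K$ rows are all at least $\tau^2$. Then $\Pr(E)\to1$. Now redraw $\pi$ independently of $X_T$, given $(w,\theta)$. By (8), the probability of $E$ becomes at most $T^{o(K)}(2T^{-1/2+\eta})^{K^2}$. Data processing applied to the indicator of $E$ gives

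$$I(\xi;X_T)\ge I(\pi;X_T\mid w,\theta)\ge\big(\tfrac12-\eta-o(1)\big)K^2L .$$

Letting $\eta\downarrow0$ completes the proof. $\square$
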